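# A Short Proof of the Iteration Bounds for the Potential-Reduction Variant of Renegar's Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the iteration bounds of den Hertog, Roos, and Terlaky for their long-step variant of Renegar's method for linear programming. The proof needs only the Newton equation and two elementary estimates for the logarithm. It uses no exact centers, quadratic convergence, or self-concordance. Under the original assumptions on the problem and the starting point, and with an objective weight $q$ of order $n$, it gives $O(\sqrt nL)$ iterations for small updates of the lower bound and $O(nL)$ for large updates. The underlying estimates have smaller constants than the original ones, and they hold for every real $q\ge1$ and every proximity tolerance in $(0,1)$.

## 1. INTRODUCTION

Among the interior point methods that followed the work of Karmarkar [8], Renegar's method [10] was the first to solve a linear program in $O(\sqrt nL)$ iterations. It is a short-step version of Huard's method of centers [7]. Long steps with linesearches were later analysed for the logarithmic barrier function by Roos and Vial [12] and by Gonzaga [3].

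Den Hertog, Roos, and Terlaky [5] did the same for Renegar's potential function

$$f(y,z)=-q\ln(b^Ty-z)-\sum_{i=1}^n\ln s_i .$$

Here $z$ is a lower bound for the optimal value and the $s_i$ are the slacks. Their algorithm reduces $f$ by Newton steps with linesearches (inner iterations), and then moves $z$ a fraction $\theta$ of the way towards $b^Ty$ (which completes an outer iteration). Their main result [5, Theorems 1 and 2] states that, for integer $q>1$, an exact solution is obtained from

$$K=\frac1\theta\,\frac{q+n}{q-\sqrt q}\,O(L)\tag{1}$$

outer iterations, each containing

$$P\le 3+\frac{44q\theta}{\sqrt q+1}+\frac{22q\theta^2}{1-\theta^2}\tag{2}$$

inner iterations. The $O(\sqrt nL)$ and $O(nL)$ bounds follow by multiplication.

The proof in [5] rests on eight lemmas and compares the iterates with the exact minimizer $y(z)$ of $f(\cdot,z)$. It establishes quadratic convergence, and then follows an infinite Newton sequence to compare an iterate with $y(z)$ in potential, in norm, and in objective value. It also differentiates the optimality conditions to show that $b^Ty(z)-z$ is monotone. The later treatments of this algorithm known to us [4, 6] also work with exact centers. The theory of Nesterov and Nemirovskii [9] supplies such comparisons in general form.

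In this paper we show that the comparisons can be omitted. Two observations take their place.

- The Newton equation at an approximately centered point gives one linear identity that holds for the slacks of *every* pair $(\bar y,\bar z)$. At an optimal solution this identity gives (1). Combined with $\ln u\le u-1$, it gives (2).
- The multipliers in the identity are the slack ratios after a *backward* Newton step. The error due to inexact centering is therefore bounded by the linesearch estimate itself, taken with step length $-1$.

Two short lemmas remain. The integrality of $q$, whose removal is raised as a question in [5], plays no role in them.

The tools are not new. Lemma 1 is the usual damped Newton estimate [5, 9, 11], stated for steps of either sign. The multipliers appear in [5, Section 5], where they serve only to construct primal solutions after the analysis is complete. Freund [2] bounds the optimal value of a weighted centering problem in terms of the Newton direction. The closest argument we know is the duality bound on the work per outer iteration of the barrier method, given for exact centers by Boyd and Vandenberghe [1, Section 11.5]; see also [13]. We take the use of $\ln u\le u-1$ from there. That argument concerns a different function, whose parameter multiplies a linear term instead of moving a constraint. Our contribution is to reduce the whole analysis of [5] to the two observations above.

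Section 2 recalls the algorithm. The two lemmas are proved in Section 3 and the iteration bounds in Section 4. Section 5 interprets the multipliers as a primal solution.

**NOTATION.** The columns of $A$ are $a_1,\dots,a_n$. A sum without limits runs over $i=0,1,\dots,n$. As in [11], we write

$$\psi(u)=u-\ln(1+u),\qquad u>-1 .$$

This function decreases on $(-1,0]$ and increases on $[0,\infty)$. For $|u|<1$ it equals $\sum_{j\ge2}(-u)^j/j$.

## 2. THE ALGORITHM

The problem is

$$(D)\qquad \max\{\,b^Ty:\ A^Ty+s=c,\ s\ge0\,\},$$

where $A$ is an $m\times n$ matrix and the data are integers of total length $L$. As in [5], we assume that there is a feasible point with $s>0$ and that the optimal set is nonempty and bounded. Let $y^*$ be an optimal solution and $z^*=b^Ty^*$.

We treat $b^Ty\ge z$ as constraint number $0$, by putting

$$a_0=-b,\qquad s_0=b^Ty-z,\qquad q_0=q,\qquad q_1=\dots=q_n=1 .$$

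A pair $(y,z)$ is *interior* if $s_0,\dots,s_n$ are all positive. At such a pair, the potential function and its gradient and Hessian with respect to $y$ are

$$f=-\sum q_i\ln s_i,\qquad g=\sum q_i\frac{a_i}{s_i},\qquad H=\sum q_i\frac{a_ia_i^T}{s_i^2}.$$

The Newton direction and its length are

$$p=-H^{-1}g,\qquad \delta=\|p\|_H=\sqrt{p^THp}.$$

An interior pair is *centered* if $\delta\le\epsilon$, where $\epsilon$ is a given tolerance.

Since the optimal set is bounded, so is the set of feasible $y$ with $b^Ty\ge z$. Hence $H$ is positive definite and the linesearch below attains its minimum.

**LONG-STEP PATH-FOLLOWING ALGORITHM** [5].

**Input:**

- real numbers $q\ge1$, $0<\theta<1$, and $0<\epsilon<1$, and a number $t\in\mathbb N$;
- a centered pair $(y^0,z^0)$ with $z^*-z^0\le2^L$.

```
(y, z) := (y⁰, z⁰)
while bᵀy − z > 2^(−t) do                  (outer iteration)
    while δ > ε do                         (inner iteration)
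        choose α > 0 to minimize f(y + αp, z),
            keeping (y + αp, z) interior
        y := y + αp
    end
    z := z + θ(bᵀy − z)
end
```

An update of $z$ multiplies $s_0$ by $1-\theta$ and changes no other slack. It therefore keeps the pair interior and increases $f$ by $-q\ln(1-\theta)$.

## 3. PRELIMINARY LEMMAS

The two lemmas of this section have the following roles:

- Lemma 1 estimates $f$ on the Newton line, on both sides of the current point;
- Lemma 2 shows that a centered pair gives an upper bound for $z^*$ and a lower bound for all later values of $f$.

Fix an interior pair $(y,z)$, and put

$$v_i=-\frac{a_i^Tp}{s_i},\qquad w_i=1-v_i\qquad(0\le i\le n).$$

The slacks of $(y+\alpha p,z)$ are then $s_i(1+\alpha v_i)$. The Newton equation $g+Hp=0$ reads

$$\sum q_iw_i\frac{a_i}{s_i}=0,\tag{3}$$

and its consequence $-g^Tp=p^THp$ reads

$$\sum q_iv_i=\sum q_iv_i^2=\delta^2 .\tag{4}$$

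In particular, $|v_i|\le\delta/\sqrt{q_i}\le\delta$ for every $i$.

**Lemma 1.** *Let $\alpha$ be a real number with $r:=|\alpha|\delta<1$. Then $(y+\alpha p,z)$ is interior, and*

$$f(y,z)-f(y+\alpha p,z)=\sum q_i\ln(1+\alpha v_i)\ \ge\ \alpha\delta^2-\psi(-r).\tag{5}$$

*In particular, the linesearch decreases $f$ by at least $\psi(\delta)$.*

*Proof.* Since $|\alpha v_i|\le r<1$, the new slacks are positive. By (4),

$$\alpha\delta^2-\sum q_i\ln(1+\alpha v_i)=\sum q_i\psi(\alpha v_i)\le\Big(\sum q_i\alpha^2v_i^2\Big)\sum_{j\ge2}\frac{r^{j-2}}{j}=\psi(-r).$$

For $\alpha=1/(1+\delta)$, the right-hand side of (5) equals $\delta-\ln(1+\delta)$. ∎

From now on we write

$$\rho=q-\epsilon\sqrt q>0,\qquad \kappa=\frac{q+n}{\rho}.$$

**Lemma 2.** *Let $(y,z)$ be centered. Then*

$$z^*-z\le\kappa s_0,\tag{6}$$

*and every interior pair $(\bar y,\bar z)$ with $\bar z\ge z$ satisfies*

$$f(y,z)-f(\bar y,\bar z)\le\psi(-\epsilon)-\rho\,\frac{\bar z-z}{s_0}.\tag{7}$$

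*Proof.* From $|v_i|\le\epsilon/\sqrt{q_i}$ we get $w_i>0$ for all $i$, and $qw_0\ge\rho$.

Let $(\bar y,\bar z)$ be any pair, with slacks $\bar s_i$. The number $a_i^T(\bar y-y)$ equals $s_i-\bar s_i$ for $i\ge1$, and $s_0-\bar s_0-(\bar z-z)$ for $i=0$. Taking the inner product of (3) with $\bar y-y$, and then using (4), we obtain

$$\sum q_i\frac{w_i\bar s_i}{s_i}+qw_0\,\frac{\bar z-z}{s_0}=\sum q_iw_i=q+n-\delta^2 .\tag{8}$$

For $(\bar y,\bar z)=(y^*,z^*)$ the first sum is nonnegative, and (6) follows.

For an interior pair $(\bar y,\bar z)$, the inequality $\ln u\le u-1$ and (8) give

$$f(y,z)-f(\bar y,\bar z)+\sum q_i\ln w_i=\sum q_i\ln\frac{w_i\bar s_i}{s_i}\le-\delta^2-qw_0\,\frac{\bar z-z}{s_0}.$$

Lemma 1 with $\alpha=-1$ gives $\sum q_i\ln w_i\ge-\delta^2-\psi(-\delta)$. Since $\delta\le\epsilon$ and $\bar z\ge z$, we obtain (7). ∎

## 4. CONVERGENCE ANALYSIS

Throughout this section the assumptions of Section 2 are in force. We count the outer iterations with (6) and the inner iterations with (7).

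**Theorem 1.** *The pair $(y^k,z^k)$ reached after $k$ outer iterations satisfies*

$$z^k<b^Ty^k\le z^*\le z^k+2^L\exp(-k\theta/\kappa).\tag{9}$$

*The algorithm performs at most $\lceil\kappa(L+t)/\theta\rceil$ outer iterations, and its output $y$ satisfies $z^*-b^Ty\le\kappa2^{-t}/(1-\theta)$.*

*Proof.* Each update is made at a centered pair. By (6) it raises $z$ by $\theta s_0\ge(\theta/\kappa)(z^*-z)$, so it multiplies $z^*-z$ by at most $1-\theta/\kappa$. As all pairs are interior, this proves (9). The stopping test is therefore met once $k\ge\kappa(L+t)/\theta$.

Just before the last update we have $(1-\theta)s_0\le2^{-t}$, and (6) gives the stated accuracy. If no update is made, apply (6) to the initial pair. ∎

We recall the standard rounding fact, also used in [5] (see, e.g., [10]). There is an absolute constant $\gamma$ such that a feasible $y$ with $z^*-b^Ty\le2^{-\gamma L}$ can be converted into an optimal solution in polynomial time.

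Take $t\ge\gamma L+\log_2(\kappa/(1-\theta))$, so that the algorithm cannot stop before it has this accuracy. By (9), the accuracy is reached within

$$\Big\lceil\frac{(1+\gamma)\kappa L}{\theta}\Big\rceil=\frac1\theta\,\frac{q+n}{q-\epsilon\sqrt q}\,O(L)$$

outer iterations. Since $\epsilon<1$, this implies (1).

**Theorem 2.** *In every outer iteration, the number $P$ of inner iterations satisfies*

$$P\le\frac{\psi(-\epsilon)+\epsilon\theta\sqrt q+q\,\psi(-\theta)}{\psi(\epsilon)}.\tag{10}$$

*Proof.* The first outer iteration has no inner iterations. Any later one starts at a pair $(y,\bar z)$, where $(y,z)$ is centered and $\bar z=z+\theta s_0$. Let $\bar y$ be the point reached after $P$ inner iterations. By Lemma 1, each of them decreases $f$ by at least $\psi(\epsilon)$. Hence, by (7),

$$\begin{aligned}P\,\psi(\epsilon)&\le f(y,\bar z)-f(\bar y,\bar z)\\&=f(y,z)-f(\bar y,\bar z)-q\ln(1-\theta)\\&\le\psi(-\epsilon)-(q-\epsilon\sqrt q)\,\theta-q\ln(1-\theta).\end{aligned}$$

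The last expression is the numerator in (10). ∎

The constant $22$ in (2) comes from a decrease of $1/22$ per linesearch, which corresponds to the tolerance $\epsilon=1/3$. Indeed $\psi(1/3)>1/22$ and $\psi(-1/3)<1/11$, so for this tolerance (10) gives

$$P\le2+8\theta\sqrt q+22q\,\psi(-\theta).$$

This is smaller than (2) term by term, because

$$22\theta\sqrt q\le\frac{44q\theta}{\sqrt q+1},\qquad \psi(-\theta)=\sum_{j\ge1}\theta^{2j}\Big(\frac1{2j}+\frac{\theta}{2j+1}\Big)<\frac{\theta^2}{1-\theta^2}.\tag{11}$$

Since the first outer iteration has no inner iterations, Theorems 1 and 2 bound the total number of inner iterations by

$$\frac{L+t}{\psi(\epsilon)}\cdot\frac{q+n}{q-\epsilon\sqrt q}\left(\frac{\psi(-\epsilon)}{\theta}+\epsilon\sqrt q+\frac{q\,\psi(-\theta)}{\theta}\right).\tag{12}$$

Now let $\epsilon$ be fixed, let $q=\Theta(n)$, and let $\theta$ be bounded away from $1$. Then $\kappa=O(1)$ and $\psi(-\theta)=O(\theta^2)$, and $t=O(L)$ suffices for an exact solution. Thus (12) is $O\big((1/\theta+\sqrt n+n\theta)L\big)$, and we arrive at the two bounds of [5]:

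- for $\theta=\Theta(1/\sqrt n)$, an exact solution requires $O(\sqrt nL)$ iterations;
- for $\theta=\Theta(1)$, an exact solution requires $O(nL)$ iterations.

This completes the proof of the main result. We add two remarks on the input.

**Remark 1.** Suppose the initial pair is interior but not centered. By Lemma 1, it is centered after at most $\Delta/\psi(\epsilon)$ inner iterations, where $\Delta=f(y^0,z^0)-\inf_yf(y,z^0)$. The two bounds therefore persist if $\Delta=O(\sqrt nL)$ or $\Delta=O(nL)$, respectively. These are the relaxed starting conditions of [5].

**Remark 2.** The tolerances $1/2$ and $1/5$ both appear in our copy of [5]. The numerical bound (2) holds for them too. Put $X=\theta\sqrt q$ and $Y=q\psi(-\theta)$. By (11) it suffices to show $P\le3+22X+22Y$.

For $\epsilon=1/2$, (10) gives $P\le3+6X+11Y$. For $\epsilon=1/5$ and $X\le1/10$, we have $Y\le X^2/(2-2\theta)\le1/180$, and (10) gives $P<3$.

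Finally, let $\epsilon=1/5$ and $X>1/10$. By the proof of Theorem 2, at most $22(\psi(-1/5)+X/5+Y)$ steps are taken before $\delta\le1/3$ first holds. From that point, (7) with tolerance $1/3$ and $\bar z=z$ allows at most $\lfloor\psi(-1/3)/\psi(1/5)\rfloor=4$ further steps. Hence $P\le4.51+4.4X+22Y\le3+22X+22Y$.

## 5. OBTAINING PRIMAL FEASIBLE SOLUTIONS

The analysis above did not need the primal problem

$$(P)\qquad\min\{\,c^Tx:\ Ax=b,\ x\ge0\,\}.$$

After scaling, however, the multipliers $w_i$ are the primal solution of [5, Theorem 3]. That construction therefore also extends to real $q\ge1$.

**Theorem 3.** *If $(y,z)$ is centered, then*

$$x_i=\frac{s_0}{qw_0}\,\frac{w_i}{s_i},\qquad 1\le i\le n,$$

*defines a positive feasible solution of $(P)$, and $c^Tx-z\le\kappa(b^Ty-z)$.*

*Proof.* All $w_i$ are positive, so $x>0$. Since $a_0=-b$, equation (3) says that $Ax=b$. Consequently

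$$c^Tx-z=s_0+\sum_{i=1}^nx_is_i=\frac{s_0}{qw_0}\sum q_iw_i=\frac{q+n-\delta^2}{qw_0}\,s_0\le\kappa s_0 .\qquad∎$$

## REFERENCES

1. S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.
2. R. M. Freund, Projective transformations for interior-point algorithms, and a superlinearly convergent algorithm for the w-center problem, *Math. Programming* 58:385–414 (1993).
3. C. C. Gonzaga, Large step path-following methods for linear programming, Part I: Barrier function method, *SIAM J. Optim.* 1:268–279 (1991).
4. D. den Hertog, *Interior Point Approach to Linear, Quadratic and Convex Programming*, Kluwer, Dordrecht, 1994.
5. D. den Hertog, C. Roos, and T. Terlaky, A potential-reduction variant of Renegar's short-step path-following method for linear programming, *Linear Algebra Appl.* 152:43–68 (1991).
6. D. den Hertog, C. Roos, and T. Terlaky, A large-step analytic center method for a class of smooth convex programming problems, *SIAM J. Optim.* 2:55–70 (1992).
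7. P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centers, in *Nonlinear Programming* (J. Abadie, Ed.), North-Holland, Amsterdam, 1967, pp. 207–219.
8. N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4:373–395 (1984).
9. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.
10. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming* 40:59–93 (1988).
11. C. Roos, T. Terlaky, and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised ed., Springer, New York, 2005.
12. C. Roos and J.-Ph. Vial, Long steps with the logarithmic penalty barrier function in linear programming, in *Economic Decision-Making: Games, Econometrics and Optimisation* (J. Gabszewicz, J.-F. Richard, and L. Wolsey, Eds.), Elsevier, Amsterdam, 1990, pp. 433–441.
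13. L. Vandenberghe, Barrier method, Lecture 14 of EE236A, University of California, Los Angeles, Fall 2013–14.
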